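# A Square-Root Law for the Revenue-Utility Tradeoff in Pricing under Mixed Logit Models with Bounded Price Sensitivity

Claude

*Autonomous unpublished manuscript*

We ask how much expected utility a firm can be sure to create for its customers by giving up a small part of its expected revenue. Customers choose according to a mixed logit model in which utilities are measured in money, tastes have an arbitrary distribution, and price sensitivities are at most $\beta$. The firm starts from any locally revenue-maximizing prices, at which a customer buys with probability $Q$. We show that a common discount on all products that costs $L$ in expected revenue raises the expected utility by at least $\sqrt{2QL/\beta}$. For every $\epsilon\le 0.386$, we also find the exact worst case: a fraction $\epsilon$ of the revenue buys a gain of at least $x(\epsilon)\,Q/\beta$, where $x(\epsilon)$ solves $(1+x)\log(1+x)-x=\epsilon$. Neither constant can be improved, and the least favorable model is the plain multinomial logit. Under that model with continuous prices, the relative gain in expected utility is at least $x(\epsilon)$, which is 14.47% for a revenue loss of 1%. This number nearly coincides with the gains that have been reported on hotel search data. For small discounts on fine, equally spaced price menus, the square-root law holds up to one price step per purchase.

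*Key words*: choice modeling, mixed logit, pricing, revenue-utility tradeoff, efficient frontier

## 1. Introduction

A firm that cares about its customers must decide how much revenue to give up on their behalf. Sumida et al. (2021) study this decision under the multinomial logit model and show how to compute the efficient frontier between expected revenue and expected utility. In their pricing experiment on Expedia data, a 1% loss in revenue buys about 14.4% more utility. One feature of this experiment calls for an explanation. Over thousands of search queries, each with its own set of hotels, the standard deviation of the gain is at most 0.08 percentage points. The figure therefore appears to come from the choice model. If so, one may worry that it disappears once customers have heterogeneous tastes.

We ask what exchange of revenue for utility is guaranteed whatever the tastes of the customers are. With heterogeneous tastes, the expected revenue can have many local maxima, the optimal prices differ across products, and these prices have no closed form. Nevertheless, the question has an exact answer. Among all mixed logit models with a given bound on the price sensitivity, the plain multinomial logit is the worst case, and a common discount on all products attains the best possible guarantee.

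**Main Contributions:** We consider mixed logit models in which utilities are measured in money and price sensitivities are at most $\beta$. This class includes random coefficient models with bounded price coefficients, as well as nested logit models. The firm starts from prices at which a small increase in any one price level does not raise the revenue to first order. Every local maximizer of the revenue qualifies, even under assortment and price ladder constraints. We let $Q$ be the purchase probability at these prices.

*Comparison with the multinomial logit.* We show that the formula for the revenue lost to a common discount under the multinomial logit model is an upper bound for every model in our class (Theorem 3.2). The bound holds for discounts of any size and for any number of products. Its proof combines the first-order conditions with price-dependent weights, chosen so that the remainder has the same sign for every customer type.

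*Square-root law.* A common discount that loses $L$ in revenue gains at least $\sqrt{2QL/\beta}$ in utility (Theorem 4.1). A firm that puts weight $\lambda\in[0,1]$ on utility can simply cut all prices by $\lambda/\beta$. This rule improves its objective by at least $\lambda^2Q/(2\beta)$ and requires no knowledge of the distribution of tastes.

*Exact worst case.* Let $x(\epsilon)$ be the nonnegative root of $(1+x)\log(1+x)-x=\epsilon$. For every $\epsilon\le 2\log 2-1$, a fraction $\epsilon$ of the revenue buys a gain of $x(\epsilon)\,Q/\beta$ (Theorem 4.3). No larger constant can be guaranteed, even with arbitrary price changes (Proposition 4.4).

*Relative gains.* Under the multinomial logit model with continuous prices, even with product-specific price coefficients, a fraction $\epsilon$ of the revenue buys a relative gain in utility of at least $x(\epsilon)$ (Theorem 5.1). With a common price coefficient, $\epsilon=1\%$ and a purchase probability of at most one half, the best relative gain always lies between 14.47% and 14.92%. We show by example that no relative guarantee holds for mixtures.

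*Discrete price menus.* On an equally spaced menu with step $\delta\le 1/(10\beta)$, discounts of at most $1/(3\beta)$ obey the square-root law with an additive error of $\delta Q$, provided that one-step price increases are unprofitable at the starting prices (Theorem 6.1).

**Related Literature:** The closest work is Sumida et al. (2021), from which we take the objective function and the experiment that motivates our question. Huh and Li (2023) solve the continuous pricing problem with profit and consumer surplus objectives under the multinomial logit model. Chen et al. (2024) study assortment problems with several objectives, and Ke et al. (2025) use a frontier in the purchase probability to solve joint assortment and pricing problems. Li et al. (2019) and Pham and Mai (2026) give pricing algorithms for finite mixtures of logit models. These papers optimize a given instance, whereas we bound the frontier over all instances. Anshelevich et al. (2016) give worst-case guarantees for revenue and welfare together. They use a different demand model and lose constant factors in revenue, so their results do not describe the frontier near the revenue optimum.

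It is a classical observation that a small departure from the optimal price has a second-order cost for the firm and a first-order effect on others (Akerlof and Yellen 1985). This observation suggests a square root, but the constant in front of it depends on the curvature of the revenue function. Miravete et al. (2023a,b) show that heterogeneity can raise the own-price curvature of demand above its logit value, which anticipates the single-product, infinitesimal case of Theorem 3.2. Koh (2026) gives formulas for the directional curvature of the profit of a multiproduct firm. Goldszmidt et al. (2026) show that functional form largely determines own-price elasticities in common mixed logit specifications, a message similar to ours in Section 7. We know of no earlier sharp guarantee on the revenue-utility tradeoff that covers many products, arbitrary tastes and finite discounts. Our reduction to a common price sensitivity uses a representation due to Cardell (1997).

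**Organization:** Section 2 sets up the model. Section 3 proves the comparison with the multinomial logit, and Section 4 derives the sharp guarantees. Section 5 treats relative gains, and Section 6 treats price menus. Section 7 returns to the Expedia experiment. Section 8 concludes.

## 2. Problem Formulation

Let $\mathcal N=\{1,\dots,n\}$ be the set of offered products, and let $0$ denote the no-purchase option. The value that a customer places on alternative $i$, measured in money, is

$$W_i=a_i+G_i/B_i .$$

Here $G_0,\dots,G_n$ are independent standard Gumbel variables that are independent of $(\boldsymbol a,\boldsymbol B)$. The vector $(\boldsymbol a,\boldsymbol B)$ may have any joint distribution with $0<B_i\le\beta$. For $i\in\mathcal N$ we allow $a_i=-\infty$, meaning that the customer does not consider product $i$. At prices $\boldsymbol p$, the customer chooses the largest of $W_0$ and $W_i-p_i$ for $i\in\mathcal N$. We call this a *mixed logit model with price sensitivity at most $\beta$*. We assume that each product is bought with positive probability.

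Taking $B_0=\dots=B_n$ gives the usual model with a random price coefficient. The nested logit model with price coefficient $b$ and dissimilarity parameters $\sigma_k\in(0,1]$ is also included, with $\beta=b/\min_k\sigma_k$ (Cardell 1997). The next lemma removes the variation in $\boldsymbol B$.

**Lemma 2.1 (Common Scale)** *After changing the distribution of $\boldsymbol a$, we can take $B_i=\beta$ for all $i$ without changing the distribution of $(W_0,\dots,W_n)$.*

*Proof:* For $\sigma\in(0,1]$, there is a positive random variable $S$ with $\mathbb E[e^{-tS}]=\exp(-t^\sigma)$ for all $t\ge0$ (Section XIII.6, Feller 1971). If $G$ is an independent standard Gumbel variable, then

$$\mathbb P\{G+\log S\le z\}=\mathbb E[\exp(-Se^{-z})]=\exp(-e^{-\sigma z}),$$

so $G+\log S$ has the distribution of $G/\sigma$. Given $(\boldsymbol a,\boldsymbol B)$, draw independent variables $S_i$ with $\sigma=B_i/\beta$, and replace $a_i$ with $a_i+(\log S_i)/\beta$. ∎

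From now on $B_i=\beta$, and we refer to $\boldsymbol a$ as the type of the customer. Each type follows a multinomial logit model with preference weights $v_i=e^{\beta(a_i-a_0-p_i)}$. Letting $V=\sum_{i\in\mathcal N}v_i$, we define the random variables

$$\phi_i=\frac{v_i}{1+V},\qquad \phi_0=\frac1{1+V},\qquad \phi=1-\phi_0,\qquad R=\sum_{i\in\mathcal N}p_i\,\phi_i .$$

The expected revenue and the expected utility, net of the no-purchase option, are

$$\mathsf{Rev}(\boldsymbol p)=\mathbb E[R]\qquad\text{and}\qquad \mathsf{Util}(\boldsymbol p)=\frac1\beta\,\mathbb E[\log(1+V)],$$

where the second expression is the log-sum formula (McFadden 1974). We assume that it is finite. Since the integrands below are locally bounded in $\boldsymbol p$, we can differentiate under the expectation to get

$$g_i=\frac{\partial\,\mathsf{Rev}(\boldsymbol p)}{\partial p_i}=\mathbb E\big[\phi_i\,(1+\beta R-\beta p_i)\big].\tag{1}$$

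A *price level* is the set of all products that share one price. We call $\boldsymbol p\ge\boldsymbol 0$ *stable* if $\sum_{i\in\mathcal L}g_i\le0$ for every price level $\mathcal L$. A small increase in one price level changes neither the assortment nor the order of the prices. Thus, any local maximizer of the expected revenue is stable, even when the firm also chooses the assortment under arbitrary constraints and obeys price ladder constraints of the form $p_i\ge p_j$. Since $R\ge0$, equation (1) shows that stable prices satisfy $p_i\ge1/\beta$.

We fix starting prices $\boldsymbol p$ and apply a common discount $d$. Let $Q(d)$ be the purchase probability at prices $\boldsymbol p-d\,\boldsymbol 1$, let $Q=Q(0)$, and define

$$\mathsf{Loss}(d)=\mathsf{Rev}(\boldsymbol p)-\mathsf{Rev}(\boldsymbol p-d\,\boldsymbol 1),\qquad \mathsf{Gain}(d)=\mathsf{Util}(\boldsymbol p-d\,\boldsymbol 1)-\mathsf{Util}(\boldsymbol p).$$

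These definitions make sense for every real $d$. If $\boldsymbol p$ is stable and $d\le1/\beta$, then the discounted prices are nonnegative. The symbols $\phi_i,\phi_0,\phi,R$ and $g_i$ always refer to the starting prices.

In the proofs for this model, we choose the unit of money so that $\beta=1$. The discount then multiplies every preference weight by $e^d$. Writing $c=1-e^{-d}$ and $y=e^d-1$, the probability $\phi_i$ becomes $\phi_i/(1-c\,\phi_0)$, and

$$Q(d)=\mathbb E\Big[\frac{\phi}{1-c\,\phi_0}\Big]=\mathbb E\Big[\frac{\phi\,(1+y)}{1+\phi\,y}\Big],\qquad \mathsf{Gain}(d)=\mathbb E[\log(1+\phi\,y)]=\int_0^dQ(s)\,ds.\tag{2}$$

Our bounds involve the two functions

$$\psi(d)=d-1+e^{-d}\qquad\text{and}\qquad h(y)=(1+y)\log(1+y)-y .$$

They satisfy $\psi(d)=d-c$ and $h(y)=(1+y)\,\psi(d)$. Both are increasing on $[0,\infty)$, where $\psi(d)\le d^2/2$ and $h(y)\le y^2/2$. We let $x(\epsilon)$ be the nonnegative solution to $h(x)=\epsilon$, so $x(\epsilon)\ge\sqrt{2\epsilon}$.

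## 3. Comparison with the Multinomial Logit Model

Stability constrains only averages over the types, and the prices may be far from optimal for every single type. The next lemma shows that a particular weighted sum of the first-order conditions still controls the loss. It does not assume stability, and it also covers price increases, both of which we use in Section 6.

**Lemma 3.1 (Weighted First-Order Conditions)** *Let $\beta=1$, $d\in\mathbb R$ and $c=1-e^{-d}$. If $p_i>\max\{c,0\}$ for all $i\in\mathcal N$, then*

$$\mathsf{Loss}(d)\;\le\;\psi(d)\,Q(d)+c\sum_{i\in\mathcal N}\frac{p_i}{p_i-c}\,g_i .$$

*Proof:* Fix a type with $\phi>0$, since the other types contribute nothing to either side. Let $m_i=1+R-p_i$, so that $\sum_{i}\phi_im_i=\phi-R\,\phi_0$. The revenue lost on this type is

$$R-\frac{R-d\,\phi}{1-c\,\phi_0}\;=\;\psi(d)\,\frac{\phi}{1-c\,\phi_0}+c\sum_{i\in\mathcal N}\frac{\phi_i\,m_i}{1-c\,\phi_0}.\tag{3}$$

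We have the identity

$$\frac1{1-c\,\phi_0}=\frac{p_i}{p_i-c}-\frac{c\,(1-p_i\,\phi_0)}{(p_i-c)(1-c\,\phi_0)}.$$

Therefore, the last term in (3) equals

$$c\sum_{i\in\mathcal N}\frac{p_i}{p_i-c}\,\phi_i\,m_i-\frac{c^2}{1-c\,\phi_0}\sum_{i\in\mathcal N}\phi_i\,f(p_i),\qquad\text{where}\quad f(z)=\frac{(1+R-z)(1-z\,\phi_0)}{z-c}.$$

We claim that $\sum_i\phi_if(p_i)\ge0$. By polynomial division, $f(z)$ is an affine function of $z$ plus $(1+R-c)(1-c\,\phi_0)/(z-c)$. Since $c<1$ and $R\ge0$, the numerator of this fraction is positive, so $f$ is convex on $(c,\infty)$. Let $\bar z=R/\phi>c$ be the average price that this type pays. We get

$$\sum_{i\in\mathcal N}\phi_i\,f(p_i)\;\overset{(a)}{\ge}\;\phi\,f(\bar z)\;\overset{(b)}{=}\;\phi\,\frac{(1-\bar z\,\phi_0)^2}{\bar z-c}\;\ge\;0,$$

where $(a)$ is Jensen's inequality and $(b)$ uses $1+R-\bar z=1+\bar z\,\phi-\bar z=1-\bar z\,\phi_0$. This proves the claim. We drop the term involving $f$, take expectations in (3), and use (1) and (2). ∎

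The weight $p_i/(p_i-c)$ depends on a product only through its price. Thus, one first-order condition for each price level is enough.

**Theorem 3.2 (Comparison)** *In any mixed logit model with price sensitivity at most $\beta$, if $\boldsymbol p$ is stable, then for all $d\ge0$,*

$$\beta\,\mathsf{Loss}(d)\;\le\;\psi(\beta d)\,Q(d).$$

*At the revenue-maximizing prices of a multinomial logit model with price sensitivity $\beta$, equality holds for every real $d$.*

*Proof:* With $\beta=1$, we have $0\le c<1\le p_i$. The weights in Lemma 3.1 are positive and constant on each price level, so stability makes the weighted sum nonpositive. With a single type, $g_i=0$ implies $m_i=0$ for all $i$, and (3) gives equality. ∎

It would not suffice to know that the revenue is stationary in the direction of the discount. If we only know that $\sum_ig_i=0$, then (3) gives $\mathsf{Loss}''(0)=Q+2\,\mathbb E[\phi_0(\phi-R\,\phi_0)]$ when $\beta=1$. Consider one type of mass $1-\theta^2$ that considers only a free product and takes it with probability $\theta$. A second type of mass $\theta^2$ considers only a second product and buys it with probability $1-\theta$. Choose the price of the second product so that $\sum_ig_i=0$. As $\theta\to0$, we get $\mathsf{Loss}''(0)/Q\to3$, whereas Theorem 3.2 bounds this ratio by one.

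## 4. Sharp Guarantees for the Revenue-Utility Tradeoff

We first use Theorem 3.2 to bound the improvement in the objective $\mathsf{Rev}+\lambda\,\mathsf{Util}$. The square-root law follows from this bound.

**Theorem 4.1 (Square-Root Law)** *In any mixed logit model with price sensitivity at most $\beta$, let $\boldsymbol p$ be stable. For every $\lambda\ge0$, the discount $d=\lambda/\beta$ satisfies*

$$\lambda\,\mathsf{Gain}(d)-\mathsf{Loss}(d)\;\ge\;\big(\lambda^2-\psi(\lambda)\big)\frac Q\beta\;\ge\;\frac{\lambda^2\,Q}{2\beta}.$$

*Consequently, $\mathsf{Loss}(d)\le\beta\,\mathsf{Gain}(d)^2/(2Q)$ for all $d\ge0$.*

*Proof:* Let $\beta=1$ and $d=\lambda>0$. By (2),

$$\frac{Q(s)-Q}{e^s-1}=\mathbb E\Big[\frac{\phi\,\phi_0}{1+\phi\,(e^s-1)}\Big],$$

which is nonnegative and decreasing in $s>0$. Therefore,

$$d\,\big(\mathsf{Gain}(d)-d\,Q\big)=d\int_0^d\big(Q(s)-Q\big)\,ds\;\ge\;\frac{d\,(e^d-1-d)}{e^d-1}\,\big(Q(d)-Q\big)\;\overset{(a)}{\ge}\;\psi(d)\,\big(Q(d)-Q\big),$$

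where $(a)$ holds because $d\,(e^d-1-d)-\psi(d)(e^d-1)=e^d+e^{-d}-2-d^2\ge0$. Rearranging gives an inequality that holds for any starting prices:

$$d\,\mathsf{Gain}(d)-\psi(d)\,Q(d)\;\ge\;\big(d^2-\psi(d)\big)\,Q\;\ge\;d^2Q/2.\tag{4}$$

The first statement follows from (4) and Theorem 3.2. It implies $\mathsf{Loss}(d)\le d\,\mathsf{Gain}(d)-d^2Q/2\le\mathsf{Gain}(d)^2/(2Q)$, where the last step completes the square. ∎

Let $\bar p=\mathsf{Rev}(\boldsymbol p)/Q$ be the average selling price. By Theorem 4.1, a fraction $\epsilon$ of the revenue buys utility worth at least $\sqrt{2\epsilon/(\beta\bar p)}$ times the revenue. If $\beta\bar p=2$, for example, then the firm can give its customers the equivalent of 10% of its revenue at a cost of 1%.

To obtain the exact constant for a given $\epsilon$, we need to know that prices are high whenever the buyers are mostly types that are likely to buy.

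**Lemma 4.2 (Average Price)** *Let $\beta=1$ and $k=\mathbb E[\phi^2]/Q$. If $\boldsymbol p$ is stable, then $\mathsf{Rev}(\boldsymbol p)\ge Q/(1-k)$.*

*Proof:* Let $Q_i=\mathbb E[\phi_i]$. We have

$$0\;\overset{(a)}{\ge}\;\sum_{i\in\mathcal N}\frac{g_i}{p_i}=\sum_{i\in\mathcal N}\frac{Q_i}{p_i}+\mathbb E\Big[R\sum_{i\in\mathcal N}\frac{\phi_i}{p_i}\Big]-Q\;\overset{(b)}{\ge}\;\frac{Q^2}{\mathsf{Rev}(\boldsymbol p)}+\mathbb E[\phi^2]-Q .$$

Here $(a)$ is stability. Step $(b)$ uses the Cauchy-Schwarz inequalities $(\sum_ip_iQ_i)(\sum_iQ_i/p_i)\ge Q^2$ and $(\sum_ip_i\phi_i)(\sum_i\phi_i/p_i)\ge\phi^2$. Dividing by $Q$ gives $Q/\mathsf{Rev}(\boldsymbol p)\le1-k$. ∎

**Theorem 4.3 (Exact Guarantee)** *In any mixed logit model with price sensitivity at most $\beta$, let $\boldsymbol p$ be stable. For every $\epsilon\in[0,2\log2-1]$, there is a discount $d\in[0,1/\beta]$ such that*

$$\mathsf{Loss}(d)\le\epsilon\,\mathsf{Rev}(\boldsymbol p)\qquad\text{and}\qquad\mathsf{Gain}(d)=x(\epsilon)\,Q/\beta .$$

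*Proof:* Let $\beta=1$ and $x=x(\epsilon)$. Since $h(1)=2\log2-1$, we have $x\le1$. The function $\mathsf{Gain}$ is continuous and satisfies $\mathsf{Gain}(d)\ge d\,Q$, so some $d\in[0,x]$ has $\mathsf{Gain}(d)=x\,Q$. We bound the two factors in Theorem 3.2 at this $d$.

First, (2) gives $Q'(s)\le Q(s)$. Integrating yields $Q(d)\le Q+\mathsf{Gain}(d)=(1+x)\,Q$.

Second, let $y=e^d-1$ and let $k$ be as in Lemma 4.2. Then

$$x\,Q=\mathbb E[\log(1+\phi\,y)]\;\overset{(a)}{\ge}\;\mathbb E\Big[\frac{\phi\,y}{1+\phi\,y/2}\Big]\;\overset{(b)}{\ge}\;\frac{Q\,y}{1+k\,y/2}.$$

Step $(a)$ uses $\log(1+z)\ge z/(1+z/2)$ for $z\ge0$. Step $(b)$ is Jensen's inequality under the probability measure with density $\phi/Q$, under which $\phi$ has mean $k$. Solving for $y$ gives $y\le\gamma x$, where $\gamma=1/(1-kx/2)\ge1$. A change of variables then gives

$$\psi(d)=\int_0^y\frac{z\,dz}{(1+z)^2}\;\le\;\gamma^2\int_0^x\frac{z\,dz}{(1+\gamma z)^2}\;\le\;\gamma^2\,\frac{h(x)}{1+x}\;\overset{(c)}{\le}\;\frac{\epsilon}{(1-k)(1+x)},$$

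where $(c)$ holds because $(1-kx/2)^2\ge1-kx\ge1-k$.

By Theorem 3.2 and Lemma 4.2, we conclude that $\mathsf{Loss}(d)\le\psi(d)\,Q(d)\le\epsilon\,Q/(1-k)\le\epsilon\,\mathsf{Rev}(\boldsymbol p)$. ∎

The next proposition shows that these constants cannot be improved by using other price changes.

**Proposition 4.4 (Tightness)** *Consider one product under the multinomial logit model with price sensitivity $\beta$, starting from the revenue-maximizing price.*

*(i) As $d\to0$, the ratio of $\mathsf{Loss}(d)$ to $\beta\,\mathsf{Gain}(d)^2/(2Q)$ tends to one.*

*(ii) If $x'>x(\epsilon)$ and $Q$ is small enough, then no price gains $x'Q/\beta$ while losing at most a fraction $\epsilon$ of the revenue.*

*(iii) For $\lambda\in[0,1]$, no nonnegative price improves $\mathsf{Rev}+\lambda\,\mathsf{Util}$ by more than $(e^\lambda-1-\lambda+o(1))\,Q/\beta$ as $Q\to0$.*

*Proof:* Let $\beta=1$. By (1), the optimal price is $1/(1-Q)$, and every $Q\in(0,1)$ arises for some value of $a_1-a_0$. With one product, every price change is a common discount. By (2) and the equality case of Theorem 3.2,

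$$\mathsf{Gain}=\log(1+Qy)\le Qy,\qquad\mathsf{Loss}=\frac{Q\,h(y)}{1+Qy},\qquad\mathsf{Rev}=\frac Q{1-Q}.$$

Part (i) follows from $h(y)\sim y^2/2$.

For part (ii), a gain of $x'Q$ requires $y\ge x'$. The loss $\psi(d)\,Q(d)$ is increasing for $d\ge0$, so the fraction of the revenue lost is at least $(1-Q)\,h(x')/(1+Qx')$. This fraction tends to $h(x')>\epsilon$.

For part (iii), if $Q\le1/2$, then a nonnegative price has $d\le2$, so $y<7$. Letting $K=1+7Q$, the improvement divided by $Q$ is at most $\sup_{y>-1}\{\lambda y-h(y)/K\}=(e^{K\lambda}-1-K\lambda)/K$. This quantity tends to $e^\lambda-1-\lambda$. ∎

For the weighted objective with $\lambda\in[0,1]$, the best guarantee in units of $Q/\beta$ thus lies between $\lambda^2-\psi(\lambda)$ and $e^\lambda-1-\lambda$. These bounds differ by $e^\lambda+e^{-\lambda}-2-\lambda^2\le\lambda^4/11$. We have not closed this gap.

Some bound on the price sensitivity is necessary. If all customers value a single product at the same known amount, then each dollar gained by the customers is a dollar lost by the firm. The freedom to change prices is also necessary. In the four-product assortment example in Section 2 of Sumida et al. (2021), every change of assortment costs more than 6% of the optimal revenue, so a budget of 1% buys nothing.

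## 5. Relative Gains under the Multinomial Logit Model

We now measure the gain relative to the starting utility. In this section there is a single type, with preference weights $v_i=e^{\alpha_i-\beta_ip_i}$ and $v_0=1$. The coefficients $\beta_i>0$ may differ across products, and prices range over the real line. The expected utility is $\log(1+V)$.

The revenue-maximizing prices satisfy $p_i^*=1/\beta_i+R^*$, where $R^*$ is the optimal revenue (Li and Huh 2011, Gallego and Wang 2014). Let $u$ be the expected utility at these prices. For $s>1$, define

$$\ell(u,s)=\frac u{e^u-1}\int_1^s\frac{1-e^{-(s-t)u}}{1-e^{-tu}}\,dt .$$

The form of the optimal prices behind part (iii) below is known (Li and Huh 2011, Huh and Li 2023). The main point of the theorem is the monotonicity in part (ii).

**Theorem 5.1 (Relative Gain)** *Under the multinomial logit model, the following hold for every $s>1$.*

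*(i) There are prices with expected utility $s\,u$ and expected revenue $(1-\ell(u,s))\,R^*$.*

*(ii) The function $\ell(u,s)$ is strictly decreasing in $u$ and tends to $h(s-1)$ as $u\to0$. Hence a fraction $\epsilon$ of the revenue buys a relative gain in utility of at least $x(\epsilon)$.*

*(iii) If all $\beta_i$ are equal, then no prices with expected utility at least $s\,u$ earn more than $(1-\ell(u,s))\,R^*$.*

*Proof:* Let $v_i$ and $V$ refer to the optimal prices. Substituting $p_i^*$ into $R^*(1+V)=\sum_iv_ip_i^*$ gives $R^*=\sum_iv_i/\beta_i$. Reduce each price $p_i^*$ by $d/\beta_i$, choosing $d$ so that the new total weight $V'=Ve^d$ equals $e^{su}-1$. The revenue becomes $R^*e^d\,(V+1-d)/(1+V')$. Thus, the fraction of the revenue lost is

$$\frac{V'\log(V'/V)-V'+V}{V\,(1+V')}=\frac1V\int_V^{V'}\frac{V'-z}{1+V'}\,\frac{dz}z .$$

The substitution $z=e^{tu}-1$ turns this expression into $\ell(u,s)$, proving part (i).

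For part (ii), the limit as $u\to0$ is $\int_1^s(s-t)/t\,dt=h(s-1)$. To show monotonicity, let $I(t)$ be the integrand in the definition of $\ell$, which is nonnegative and decreasing in $t$. Let $\zeta(r)=r/(e^{ru}-1)$. On $z>0$, the function $z/(e^z-1)$ is decreasing, while

$$\frac z{e^z-1}+\frac z2=\frac z2\coth\frac z2\quad\text{is increasing.}\tag{5}$$

Hence the slope of $\zeta$ lies in $[-1/2,0]$. We have $\partial I/\partial u=I\,w$, where $w(t)=\zeta(s-t)-\zeta(t)$ is increasing in $t$ and satisfies

$$\int_1^sw(t)\,dt=\int_0^{s-1}\big(\zeta(r)-\zeta(r+1)\big)\,dr\le\frac{s-1}2 .$$

Since $I$ and $w$ are oppositely ordered, Chebyshev's integral inequality gives $\int I\,w\le\frac1{s-1}\int I\int w\le\frac12\int I$. So the logarithmic derivative of $\int I$ with respect to $u$ is at most $1/2$. The logarithmic derivative of $u/(e^u-1)=e^{-u/2}\,(u/2)/\sinh(u/2)$ is less than $-1/2$. Their sum is negative, proving part (ii).

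For part (iii), write $\beta$ for the common coefficient. Consider any prices with weights $\hat v_i$ and total weight $\hat V\ge V'$. By the log-sum inequality,

$$\beta\sum_{i\in\mathcal N}\hat v_i\,\hat p_i=\sum_{i\in\mathcal N}\hat v_i\log\frac{e^{\alpha_i}}{\hat v_i}\le\hat V\log\frac{\sum_ie^{\alpha_i}}{\hat V},$$

with equality when all prices are equal. Thus, among prices with total weight $\hat V$, the equal prices constructed in part (i) earn the most. Since $\ell(u,s)$ is increasing in $s$, the result follows. ∎

The relative guarantee does not extend to mixtures, because a small group of customers can hold most of the starting utility. Take one product with $\beta=100$ and $a_0=0$. Let $a_1\in[1,M]$ satisfy $\mathbb P\{a_1>z\}=1/(2z)$ for $1\le z<M$. At any price $p\ge2$, the revenue is at most

$$p\,\mathbb P\{a_1>0.8p\}+p\,\mathbb P\{G_1-G_0>20p\}\le0.625+p\,e^{-20p}<0.63 .$$

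The price $0.9$ earns more than $0.89$, so the optimal price is below $2$. Even a price of zero therefore gains less than $2$. By Jensen's inequality, the starting utility is at least $\mathbb E[(a_1-2)^+]=\frac12\log(M/2)$, which is unbounded in $M$. For this reason, Section 4 measures gains in units of $Q/\beta$. Under the multinomial logit model with sensitivity $\beta$, the two measures agree as $Q\to0$, since $\mathsf{Util}=-\log(1-Q)/\beta$.

## 6. Discrete Price Menus and Totally Unimodular Constraints

We return to the model of Section 2 and restrict the prices to a menu $\{0,\delta,\dots,K\delta\}$. We call $\boldsymbol p\ge\boldsymbol 0$ *$\delta$-stable* if the expected revenue does not increase when we raise one price level by $\delta$, or when we raise all prices by $\delta$.

Consider the totally unimodular constraints in Sections 7.3 and 7.4 of Sumida et al. (2021), which impose a cardinality limit or a price ladder. Both kinds of price increase preserve these constraints. Therefore, a revenue-maximizing solution is $\delta$-stable whenever it does not use the highest price on the menu.

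**Theorem 6.1 (Price Menus)** *In any mixed logit model with price sensitivity at most $\beta$, let $\boldsymbol p$ be $\delta$-stable with $0<\beta\delta\le1/10$. If $0\le\beta d\le1/3$, then the discounted prices are positive and*

$$\mathsf{Loss}(d)\;\le\;\frac{\beta\,\big(\mathsf{Gain}(d)+\delta\,Q\big)^2}{2\,Q}.$$

*Proof:* Let $\beta=1$, $c=1-e^{-d}$, $\eta=1-e^{-\delta}$, $\nu=e^\delta-1$ and $\kappa=\delta/\nu$. By (5), we have $\kappa\ge1-\delta/2\ge0.95$. Also, $\nu\le1.052\,\delta$ and $c\le0.284$. We show that the weighted sum in Lemma 3.1 is at most $\delta Q$.

Consider a price level $\mathcal L$ with price $z$. Let $\phi_{\mathcal L}=\sum_{i\in\mathcal L}\phi_i$, $Q_{\mathcal L}=\mathbb E[\phi_{\mathcal L}]$ and $m=\kappa+R-z$. Raising this level by $\delta$ changes the revenue from a type by

$$\frac{R-z\,\phi_{\mathcal L}+(z+\delta)(1-\eta)\,\phi_{\mathcal L}}{1-\eta\,\phi_{\mathcal L}}-R=\frac{\eta\,\phi_{\mathcal L}\,m}{1-\eta\,\phi_{\mathcal L}} .$$

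Thus, $\mathbb E[\phi_{\mathcal L}\,m/(1-\eta\,\phi_{\mathcal L})]\le0$. Since $R\ge0$, it follows that $z\ge\kappa$, which exceeds both $d$ and $c$. Subtracting this nonpositive expectation from the expression in (1), we get

$$\sum_{i\in\mathcal L}g_i\;\le\;(1-\kappa)\,Q_{\mathcal L}+\mathbb E\Big[\frac{-\eta\,\phi_{\mathcal L}^2\,m}{1-\eta\,\phi_{\mathcal L}}\Big]\;\overset{(a)}{\le}\;\Big(\frac\delta2+\frac{\nu z}4\Big)Q_{\mathcal L}\;\le\;\delta\,(0.5+0.263\,z)\,Q_{\mathcal L}.\tag{6}$$

Step $(a)$ uses $-m\le z-R\le z\,(1-\phi_{\mathcal L})$, along with $\phi_{\mathcal L}(1-\phi_{\mathcal L})\le1/4$ and $\eta/(1-\eta\,\phi_{\mathcal L})\le\nu$.

Next, raising all prices by $\delta$ does not help, so $\mathsf{Loss}(-\delta)\ge0$. We apply Lemma 3.1 to the discount $-\delta$, for which $1-e^{\delta}=-\nu$ and $\psi(-\delta)=\nu\,(1-\kappa)$. This gives

$$\sum_{i\in\mathcal N}\frac{p_i}{p_i+\nu}\,g_i\;\le\;(1-\kappa)\,Q(-\delta)\;\le\;\frac{\delta\,Q}2 .\tag{7}$$

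For $z\ge\kappa$, we have $z+\nu\ge\max\{1,z\}$ and $z/(z-c)\le1.43$. Since $c+\nu\le0.39$,

$$0\;\le\;\frac z{z-c}-\frac z{z+\nu}=\frac{(c+\nu)\,z}{(z-c)(z+\nu)}\;\le\;\frac{0.56}{\max\{1,z\}} .$$

We multiply (6) by this difference, sum over the price levels, and add (7). Since $0.56\times0.763<1/2$, we obtain $\sum_ip_i\,g_i/(p_i-c)\le\delta Q$. Finally, Lemma 3.1, inequality (4) and $c\le d$ yield

$$\mathsf{Loss}(d)\le\psi(d)\,Q(d)+d\,\delta\,Q\le d\,\big(\mathsf{Gain}(d)+\delta Q\big)-\frac{d^2Q}2\le\frac{(\mathsf{Gain}(d)+\delta Q)^2}{2Q}.\qquad∎$$

If $d$ is a multiple of $\delta$, then the discounted prices stay on the menu and satisfy the same cardinality and ladder constraints. In this range, the menu weakens the guarantee by at most one price step for each purchase.

## 7. Comparison with the Expedia Experiment

In Section 8.2 of Sumida et al. (2021), each search query is a multinomial logit model with a common price coefficient. With continuous prices, Theorem 5.1 shows that the best relative gain depends on a query only through its purchase probability $Q=1-e^{-u}$ at the revenue-maximizing prices. The gain increases with $Q$. Table 1 gives its limit as $Q\to0$ and its value at $Q=1/2$, along with the figures reported in their Table 4.

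| Revenue loss | Gain as $Q\to0$ | Gain at $Q=1/2$ | Reported averages | Reported range |
|---|---|---|---|---|
| 1% | 14.47 | 14.92 | 14.35–14.45 | 14.28–15.05 |
| 2% | 20.66 | 21.39 | 20.41–20.56 | 20.33–21.48 |
| 3% | 25.48 | 26.49 | 25.05–25.27 | 24.97–26.50 |

**Table 1** Percent gains in expected utility from Theorem 5.1 and from the Expedia experiment.

Every reported average is within half a percentage point of $x(\epsilon)$, a number that uses no data. The gain also changes very little as $Q$ moves from zero to one half, which is consistent with the small standard deviations in the experiment.

Two qualifications apply. First, the experiment uses a menu of 100 prices, so Theorem 5.1 does not apply to it exactly, and the reported averages fall slightly below $x(\epsilon)$. Second, the text of that paper defines the percent gain relative to the utility after the price change. With this convention, our first entry would be 12.64. The reported figures agree instead with gains relative to the utility before the change, which is the convention in our two columns. We have not rerun the experiment.

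## 8. Conclusion

We showed that a favorable exchange of revenue for utility near the optimal prices is a property of every mixed logit model with money-valued utilities and bounded price sensitivity. A common discount secures the exchange, and the plain multinomial logit model gives the least in units of $Q/\beta$. A gain of about 14% for a loss of 1% in a fitted multinomial logit pricing model therefore says little about the data. On the other hand, heterogeneous tastes cannot push the gain below $0.1447\,Q/\beta$.

Two questions remain. One is whether product-specific discounts always attain the bound $(e^\lambda-1-\lambda)\,Q/\beta$ for the weighted objective. The other is the sharp constant for mixtures whose preference weights have product-specific price coefficients, which we treated only for a single customer type.

## References

Akerlof, G. A., J. L. Yellen. 1985. Can small deviations from rationality make significant differences to economic equilibria? *American Economic Review* **75**(4) 708–720.

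Anshelevich, E., K. Kar, S. Sekar. 2016. Pricing to maximize revenue and welfare simultaneously in large markets. arXiv:1610.04071.

Cardell, N. S. 1997. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory* **13**(2) 185–213.

Chen, Z., H. Zhang, H. Li, S. Webster. 2024. Multi-objective assortment optimization: Profit, risk, customer utility, and beyond. *Foundations and Trends in Technology, Information and Operations Management* **18**(1) 103–115.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. John Wiley & Sons, New York, NY.

Gallego, G., R. Wang. 2014. Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. *Operations Research* **62**(2) 450–461.

Goldszmidt, A., L. Henry de Frahan, J. A. List, M. Mogstad, I. Muir, A. Torgovitsky. 2026. Price elasticities in mixed logit demand models. arXiv:2612.38142.

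Huh, W. T., H. Li. 2023. Product-line pricing with dual objective of profit and consumer surplus. *Production and Operations Management* **32**(4).

Ke, C., L. Lu, R. Wang. 2025. Efficient frontier and applications in product offering and pricing. *Manufacturing & Service Operations Management* **27**(2).

Koh, P. S. 2026. Demand curvature and pass-through in multiproduct oligopoly. arXiv:2604.21423.

Li, H., W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* **13**(4) 549–563.

Li, H., S. Webster, N. Mason, K. Kempf. 2019. Product-line pricing under discrete mixed multinomial logit demand. *Manufacturing & Service Operations Management* **21**(1) 14–28.

McFadden, D. 1974. Conditional logit analysis of qualitative choice behavior. P. Zarembka, ed., *Frontiers in Econometrics*. Academic Press, New York, NY, 105–142.

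Miravete, E. J., K. Seim, J. Thurk. 2023a. Elasticity and curvature of discrete choice demand models. Working paper.

Miravete, E. J., K. Seim, J. Thurk. 2023b. Pass-through and tax incidence in differentiated product markets. *International Journal of Industrial Organization* **90** 102985.

Pham, H. G., T. Mai. 2026. Constrained pricing under finite mixtures of logit. arXiv:2602.08119.

Sumida, M., G. Gallego, P. Rusmevichientong, H. Topaloglu, J. Davis. 2021. Revenue-utility tradeoff in assortment optimization under the multinomial logit model with totally unimodular constraints. *Management Science* **67**(5) 2845–2869.
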